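\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Worst-Case Switching Analysis of a\\ Neural Network for Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Locally Competitive Algorithm (LCA) is a continuous-time neural network for sparse approximation. Its set of active nodes is known to stop switching when no node of the limit lies on the threshold, and simulations show a number of switches comparable to the number $N$ of nodes. We study the worst case. For every $N\ge34$, we construct problems on which the soft-threshold LCA, started at rest, makes at least $2^{(N-33)^2/112}$ switches, with a dictionary arbitrarily close to an orthonormal basis. For large $N$, this far exceeds the number $3^N$ of signed supports. We also prove that the worst case is finite: with the soft threshold, the number of switches is bounded by a non-explicit function of $N$ alone, for all dictionaries, inputs and initial states. A three-node example shows that this bound fails for some continuously differentiable variants of the soft threshold's active branch.
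\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} approximation represents a signal by a few columns of a dictionary, and is a basic step in compressed sensing and in models of sensory coding. It is usually posed as a least-squares problem with a sparsity penalty. The Locally Competitive Algorithm (LCA) of Rozell et al.~\cite{rozell} solves this problem with an analog network that has one thresholding node for each of the $N$ columns.

A continuous-time network has no iteration count. The nearest substitute is the number of \emph{switches}, the times at which the set of nodes above threshold changes. Balavoine, Romberg and Rozell~\cite{brr} proved that switching stops if the limit keeps a margin from the threshold. They also proved exponential convergence when the dictionary is nearly isometric on the active sets involved. In their simulations, the number of switches was of the order of $N$.

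However, these theorems do not say how many switches can occur. Later work bounds the size of the active set and notes that this does not bound the switches~\cite{speed}. Other analyses treat convergence~\cite{tang,centorrino}, or finite switching of a related network under a condition on the solution~\cite{arts}. The theory of conewise linear systems~\cite{cps,shp} studies the switching of a fixed system. The closest published lower bounds that we know are singly exponential. \v{S}\'ima and Orponen~\cite{sima} built a binary counter in a symmetric Hopfield network, and regularization paths can have exponentially many pieces~\cite{gjm}. For the lasso path, Mairal and Yu~\cite{my} found the exact worst case, $(3^N+1)/2$. That path never returns to a signed support, which suggests $3^N$ as a ceiling for the LCA as well.

The main contribution of this paper is to show that the soft-threshold LCA has a ceiling depending only on $N$, and that this ceiling is at least $2^{\Omega(N^2)}$. Section~\ref{sec:results} states both results and shows that the first depends on the activation function. Section~\ref{sec:lower} constructs the lower bound. Where a counter uses each group of nodes for one stage, our construction lets all stages share one large circuit. The remaining proofs are in the appendices.

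\section{Background}

\subsection{LCA Structure}

Let $\Phi\in\R^{M\times N}$ have unit-norm columns, let $y\in\R^M$, and put $G=\Phi^T\Phi$. With unit time constant, the LCA is
\begin{equation}
\dot u=-u-(G-I)T_\lambda(u)+\Phi^Ty. \label{eq:lca}
\end{equation}
The activation function acts entrywise, with $T_\lambda(u)=0$ for $|u|\le\lambda$ and $T_\lambda(u)=f(u)$ otherwise, where $\lambda>0$. We call it \emph{admissible} if $f$ is odd, unbounded and continuously differentiable on $[\lambda,\infty)$, and if there
\[
f(\lambda)=0,\qquad 0<f'\le\alpha<\infty,\qquad f(u)\le u .
\]
These functions satisfy the conditions of~\cite{brr}. The main example is the soft threshold, $f(u)=u-\lambda$ for $u\ge\lambda$, with which the LCA minimizes $\frac12\|y-\Phi a\|_2^2+\lambda\|a\|_1$. We write $[s]_+=\max(s,0)$.

\subsection{Fixed Points and Switches}

The active set is $\Gamma(t)=\{n:|u_n(t)|>\lambda\}$, and a switch is a time at which $\Gamma$ is not locally constant. A vector $u^*$ is a fixed point when
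\begin{equation}
\Phi^Ty=u^*+(G-I)T_\lambda(u^*). \label{eq:fixed}
\end{equation}
It \emph{has a margin} if $|u_n^*|\ne\lambda$ for all $n$. If $\alpha\|G-I\|_2<1$, the contraction principle gives a unique fixed point, which depends continuously on $(\Phi,y)$.

A function \emph{changes sign $K$ times} if it takes nonzero values of alternating signs at $K+1$ increasing times. This property survives small perturbations of those values.

\section{Switching Results}
\label{sec:results}

\subsection{A Superexponential Lower Bound}

\begin{theorem}
\label{th:lower}
Fix an admissible activation function, a number $0<\delta<\min(1,1/\alpha)$, and $N\ge34$. Among pairs $(\Phi,y)$ with $\Phi$ of size $N\times N$ and unit-norm columns, there is a nonempty open set on which:
\begin{enumerate}
\item $\|\Phi^T\Phi-I\|_2<\delta$;
\item the unique fixed point has a margin; and
\item the trajectory from $u(0)=0$ has at least $2^{(N-33)^2/112}$ switches.
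\end{enumerate}
\end{theorem}

These problems satisfy the hypotheses of Theorems 2 and 3 of~\cite{brr}, with a guaranteed convergence speed arbitrarily close to $1$. For $N\ge240$ the count exceeds $3^N$. The dictionary can be made overcomplete by adding columns in two new coordinates, since the new nodes stay at zero. The margin and the open set may be extremely small, so the theorem says nothing about typical random problems.

\subsection{A Bound Depending Only on the Number of Nodes}

The next theorem shows that no choice of weights makes the count unbounded for a fixed $N$.

\begin{theorem}
\label{th:upper}
For every $N$ there is a finite number $S(N)$ such that every trajectory of the soft-threshold LCA with $N$ nodes has at most $S(N)$ switches, for all $M$, $\Phi$, $y$, $\lambda$ and $u(0)$.
\end{theorem}

No margin, uniqueness or isometry is assumed. The proof, in Appendix~\ref{app:upper}, is by contradiction and gives no explicit value of $S(N)$. The theorem does not extend to the whole class of~\cite{brr}.

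\begin{proposition}
\label{prop:three}
There are an admissible activation function and a three-node problem with $\alpha\|G-I\|_2<1$ in which some trajectory has infinitely many switches.
\end{proposition}

\begin{IEEEproof}
Take $\lambda=1$, $G_{12}=0$, $G_{23}=-G_{13}=1/4$ and $u^*=(6,3,1)$. For small $\eta>0$, put
\[
v_3=\eta e^{-2t}\sin t,\qquad h=-\tfrac14\int_t^\infty e^{s-t}[v_3(s)]_+\,ds,\qquad v_1=e^{-t}+h,\qquad v_2=e^{-t}-h,
\]
and $\psi=4(\dot v_3+v_3)-2h$. The functions $h,\psi$ and their first derivatives are continuous and $O(\eta e^{-2t})$. Hence $v_1$ decreases to $0$, and $\psi=\Psi(v_1)$ for a $C^1$ function $\Psi$ supported in $[0,2]$ with $C^1$ norm $O(\eta)$. The function $f(u)=u-1+\Psi(u-6)$, extended oddly, is admissible with $\alpha<2$. Define $y$ by \eqref{eq:fixed}. Substitution shows that $u^*+v$ solves \eqref{eq:lca}. Its third node switches at every positive multiple of $\pi$.
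\end{IEEEproof}

Perturbing $u^*$ in \eqref{eq:fixed} gives three-node problems with a margin and arbitrarily many switches.

\section{Construction of the Lower Bound}
\label{sec:lower}

We first design an asymmetric system, and then transfer it to the LCA.

\begin{definition}
A \textbf{circuit} with inputs $x\in\R^n$, $g$ gates and outputs $F\in\R^n$ is given by
\begin{equation}
\ell=Az+Bx+\beta,\qquad z=[\ell]_+,\qquad F=Cz+C_0x+\beta_0, \label{eq:circuit}
\end{equation}
where $A\in\R^{g\times g}$ is strictly lower triangular. A path leads from an input to an output along nonzero coefficients. It is \textbf{cut} at $x$ if it contains a gate $r$ with $\ell_r(x)<0$. A solution of $\dot x=F(x)$ on $[0,T]$ is \textbf{ordered} if, at every time, every path from $x_i$ to $F_j$ with $i\ge j$ is cut.
\end{definition}

Thus the wiring may contain feedback, provided that no feedback path is open along the solution.

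\begin{definition}
A \textbf{symmetric network} is a system $\dot v=-\kappa v+D^{-1}(S\phi(v)+c)$, with $D$ positive diagonal and $S$ symmetric. Each node is \textbf{linear}, with $\phi(v)_i=v_i$, or \textbf{rectified}, with $\phi(v)_i=[v_i]_+$, $S_{ii}=0$ and $v_i(0)=0$.
\end{definition}

The next two lemmas are proved in Appendices~\ref{app:sym} and~\ref{app:embed}.

\begin{lemma}
\label{lem:sym}
Suppose that some $\ell_r$ changes sign $K$ times along an ordered solution of a circuit with $n$ inputs and $g$ gates. Then there is a symmetric network with $n$ linear and $2g$ rectified nodes in which a rectified node changes sign $K$ times.
\end{lemma}

\begin{lemma}
\label{lem:embed}
Suppose that a rectified node changes sign $K$ times in a symmetric network with $n$ linear and $n'$ rectified nodes. Then, for every $N\ge2n+n'+2$, the conclusion of Theorem~\ref{th:lower} holds with $K$ as the lower bound in part 3.
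\end{lemma}

Lemma~\ref{lem:sym} adapts a known device: an energy with rapidly decreasing weights evaluates a circuit and backpropagates its derivative. See Xie and Seung~\cite{xs} and, closest to our use, Fearnley et al.~\cite{fghs}. Our penalty for one gate is a Fenchel gap, as in~\cite{gu}.

The new step is the following lemma. Picture $k$ particles, each bouncing between two walls, with the position of each serving as the clock of the next. A sawtooth circuit, built by repeated folding as in~\cite{telgarsky}, reads a particle's clock and kicks the particle at the walls. A particle in free flight needs no kick, so it can lend the circuit to the next one.

\begin{lemma}
\label{lem:cascade}
For $k,m\ge1$, there is a circuit with $2k+1$ inputs and $5k+m+1$ gates that has an ordered solution along which some $\ell_r$ changes sign $2^{km}$ times.
\end{lemma}

\begin{IEEEproof}
\emph{The shared circuit.} Let $\Lambda=5\cdot2^m$ and $\sigma_0(s)=s$, and put $\sigma_l=\sigma_{l-1}-2[\sigma_{l-1}-2^{-l}\Lambda]_+$. The function $\sigma=\sigma_{m-1}$ is $1$-Lipschitz on $\R$ and equals $\dist(s,20\Z)$ on $[0,\Lambda]$. Two more gates compute the $1$-Lipschitz functions
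\[
h^+=1-|\sigma-1|,\qquad h^-=1-|\sigma-9|.
\]
Define $Y$ on $[0,\Lambda]$ by $Y''=[h^+]_+-[h^-]_+$ and $Y(0)=Y'(0)=0$. It rises from $0$ to $8$ on $[0,10]$ and equals $s-1$ on $[2,8]$. Moreover, $Y'$ vanishes at multiples of $10$, and $Y(s)=Y(\sigma(s))$. With $d(s)=\dist(s,10\Z)$,
\begin{equation}
\min(Y,8-Y)=d-1\ \text{ if } d\ge2,\qquad 0\le\min(Y,8-Y)\le1\ \text{ if } d\le2. \label{eq:depth}
\end{equation}

\emph{The intended motion.} For $0\le t\le\Lambda$ and $1\le j\le k$, let
\[
c_1=t,\qquad c_{j+1}=\Lambda[d(c_j)-4]_+,\qquad p_j=Y(c_j),\qquad e_j=\min(p_j,8-p_j),
\]
and let $e_0=3+t/\Lambda$. Then $e_j\le4$ and $c_j=\Lambda[e_{j-1}-3]_+$. Also, $c_j=0$ implies $c_{j+1}=0$.

By induction, $c_j$ is piecewise linear, and is locally affine with slope $\pm\Lambda^{j-1}$ wherever $0<c_j<\Lambda$. Since $Y'$ and $Y''$ vanish at $0$ and $\Lambda$, the function $p_j$ is $C^2$, with $\ddot p_j=\Lambda^{2j-2}Y''(c_j)$.

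In each sweep between $0$ and $\Lambda$, the clock $c_j$ meets the $2^m+1$ multiples of $5$. At these points $e_j$ alternates between $0$ and $4$, and $c_{j+1}$ alternates between $0$ and $\Lambda$. Hence $e_k-2$ changes sign $2^{km}$ times.

\emph{The full circuit.} Order the inputs as $e_0,v_1,p_1,\dots,v_k,p_k$. For $1\le j\le k$, compute
\begin{align*}
e_j&=p_j-2[p_j-4]_+, & q_j&=[e_j-2]_+,\\
\iota_j&=[\Lambda(e_{j-1}-3-q_j)]_+, & o_j^\pm&=[h^\pm(X)-(X-\iota_j)-\Lambda q_j]_+,
\end{align*}
where $X=\sum_j\iota_j$. This takes five gates for each $j$, and $m+1$ gates for the single copy of $h^\pm(X)$. The outputs are
\begin{equation}
\dot e_0=1/\Lambda,\qquad \dot v_j=\Lambda^{2j-2}(o_j^+-o_j^-),\qquad \dot p_j=v_j. \label{eq:cascade}
\end{equation}

We claim that $o_j^\pm=[h^\pm(c_j)]_+$ along the intended motion, which therefore solves \eqref{eq:cascade}. Since $0\le c_j-\iota_j\le\Lambda q_j$ and $h^\pm$ is $1$-Lipschitz,
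\begin{equation}
h^\pm(X)-(X-\iota_j)-\Lambda q_j\le h^\pm(c_j). \label{eq:mux}
\end{equation}
This proves the claim when $h^\pm(c_j)\le0$. Otherwise $c_j>0$ and $d(c_j)<2$, so $q_j=0$ and $\iota_j=c_j$. For $l>j$, we have $c_l=0$ and hence $\iota_l=0$. For $l<j$, we have $c_{l+1}>0$, hence $q_l>1$ and $\iota_l=0$. Thus $X=\iota_j=c_j$, and \eqref{eq:mux} is an equality.

\emph{The solution is ordered.} Only paths from $p_l$ to $\dot v_j$ with $l\ge j$ need checking. If $e_j\ge2$, then $d(c_j)\ge3$ by \eqref{eq:depth}, so $h^\pm(c_j)\le-1$. By \eqref{eq:mux}, these paths are cut at $o_j^\pm$. If $e_j<2$, then $e_l=0$ for $l>j$. Every path from $p_l$ passes through $q_l$ or $\iota_{l+1}$, and for $l\ge j$ these gates have negative arguments.

Finally, $e_k-2$ is the argument of the gate $q_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
The three lemmas give $2^{km}$ switches whenever $N\ge14k+2m+6$. Take $k=\lfloor(N-6)/28\rfloor$ and $m=\lfloor(N-6)/4\rfloor$. Then $km\ge(N-33)^2/112$.
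\end{IEEEproof}

\section{Conclusion}

For the soft threshold, the finite-switching guarantee of~\cite{brr} can be made independent of everything except the number of nodes. No such guarantee can be better than $2^{\Omega(N^2)}$, even for nearly orthonormal dictionaries and a start at rest. For some other admissible activation functions, none exists. We have not determined the growth of the best $S(N)$, and in particular whether it is $2^{O(N^2)}$.

\appendices

\section{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

We subtract from the trajectory a solution of one of its linear pieces, chosen so that the remainder cannot be close to an eigensolution. We then show that it must be close to one. The main tool is a perturbed Rayleigh quotient, in the spirit of logarithmic convexity~\cite{an} and of the control functions of~\cite{kmp}.

The locally Lipschitz vector $x=([u-\lambda]_+,[-u-\lambda]_+)\in\R^{2N}$ satisfies
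\[
\dot x_i=(Wx+b)_i\quad\text{whenever }x_i\ne0,\qquad W=\begin{bmatrix}-G&G\\G&-G\end{bmatrix},\quad b=\begin{bmatrix}\Phi^Ty-\lambda\mathbf1\\-\Phi^Ty-\lambda\mathbf1\end{bmatrix}.
\]
We use only this equation and the symmetry of $W$, and all further notation is local to this appendix. Let $\Gamma(t)$ be the support of $x(t)$, and let $W_\Gamma$ be the compression of $W$ to $\R^\Gamma$. Then $\dot x=W_\Gamma x+b_\Gamma$. Here and below, statements about derivatives hold almost everywhere.

Suppose the theorem fails. Then there is a sequence of triples $(W,b,x)$ of fixed dimension, each with a list of times called \emph{marks}, such that $\Gamma$ is nonconstant between consecutive marks and the number of marks tends to infinity. We may discard marks as long as their number still tends to infinity.

\subsection{Asymptotic Conventions}

We need a selection principle.

\emph{(S) From $K$ points of $\R^d$ one can select a center and a number of points that tends to infinity with $K$, such that either the selected points all equal the center, or their distances to it are positive and differ pairwise by factors of at least $2$.}

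Indeed, either some point is repeated $\sqrt K$ times, or there are at least $\sqrt K$ distinct points. A finite set of diameter $D>0$ has a subset of diameter at most $D/10$ containing a fraction $c_d>0$ of its points. It also has a point at distance at least $0.4D$ from that subset. Select that point, continue with the subset, and take the center in the last subset.

Apply (S) to the marks and keep those on one side of the center. After translating and possibly reversing time, the marks are positive and satisfy $t_{i+1}\ge2t_i$.

A \emph{window} is a choice of an interval between two marks for each member of a subsequence, containing a number of marks that tends to infinity. To \emph{shrink} is to pass to a window inside the current one. We do so finitely many times, often without mention. The symbols $O$, $o$, $\sim$, $\asymp$ and $\gg$ refer to the sequence and are uniform on the window. Coefficients and exponents may depend on the member of the sequence, while powers of $t$ are fixed.

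After shrinking, a monotone function tends uniformly to a limit in $[-\infty,\infty]$. To see this, split the $K$ marks into about $\sqrt K$ blocks, and take the block on which the arctangent of the function varies least. In particular, for a constant $\nu$, either $\nu t\to0$ or $|\nu|t\to\infty$.

An \emph{exponential polynomial} will mean a real function $\sum_jP_j(t)e^{\nu_jt}$ with real exponents and bounded order $\sum_j(1+\deg P_j)$. By Rolle's theorem, it is zero or has boundedly many zeros. If $h$ is a power of $t$ times a quotient of exponential polynomials, we may therefore assume that $h$ is monotone and of constant sign. For such $h$,
\begin{equation}
h=O(1)\quad\Longrightarrow\quad t\dot h=o(1)\ \text{ and }\ \int|\dot h|\,dt=o(1). \label{eq:hopital}
\end{equation}
Indeed, both $h$ and $t\dot h$ have limits, and a nonzero limit of $t\dot h$ would make $h$ unbounded.

After shrinking, every nonzero exponential polynomial $h$ satisfies
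\begin{equation}
h\sim Ct^je^{\nu t},\qquad \dot h/h=\nu+(j+o(1))/t, \label{eq:mono}
\end{equation}
where $j\ge0$ is an integer and $\nu$ is an exponent of $h$. We prove this by induction on the order. Dividing by an exponential, we may suppose that $\dot h$ has smaller order. If $\dot h\ne0$, then $\dot h\sim Ct^je^{\nu t}$. Put $H=Ct^{j+1}/(j+1)$ if $\nu t\to0$, and $H=Ct^je^{\nu t}/\nu$ otherwise. Then $\dot H\sim\dot h$, and $|H|$ is monotone and changes by a factor of at least $2$ between marks. Integrating from the end where $|H|$ is smallest and shrinking gives $h=C'+(1+o(1))H$. On a smaller window one of the two terms dominates. The second relation in \eqref{eq:mono} follows from \eqref{eq:hopital}.

Finally, a nonnegative function on a window $[T_0,T_1]$ is \emph{negligible} if it is $O(\chi)$, where $\chi(t)=(T_0/t)^\beta+(t/T_1)^\beta$ for some fixed $0<\beta<1$. Shrinking preserves this property.

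\subsection{The Reference Trajectory and the Scale}

Let $\Sigma$ be the set of averages of two numbers, each of which is $0$ or an eigenvalue of some $W_\Gamma$. Two points $\mu,\mu'\in\Sigma$ are in the same \emph{cluster} if $(\mu-\mu')t\to0$.

By discarding marks, we may assume that one support $\Gamma_0$ is occupied for $dt/t$-measure at least $4^{-N}\log2$ between any two marks. Let $\Pi_\mu$ be the orthogonal projection onto the span of the eigenvectors of $W_{\Gamma_0}$ whose eigenvalues are in the cluster of $\mu$.

Take any solution $\xi^0$ in $\R^{\Gamma_0}$ of $\dot\xi=W_{\Gamma_0}\xi+b_{\Gamma_0}$. For each cluster in turn, apply (S) to the values of $\exp(-tW_{\Gamma_0})\Pi_\mu(x-\xi^0)$ at the marks. Add $\exp(tW_{\Gamma_0})$ times the sum of the centers to $\xi^0$, call the resulting solution $\xi$, and put $v=x-\xi$. By construction:

\emph{(P) On no window, and for no $\mu\in\Sigma$, is $e^{-\mu t}|\Pi_\mu v|$ asymptotic to a positive quantity independent of $t$.}

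For $\nu\in\Sigma$, \emph{frame $\nu$} is obtained by multiplying $x,\xi,v,b$ by $e^{-\nu t}$ and replacing $W,\Sigma$ by $W-\nu I,\Sigma-\nu$. This preserves the equations and (P). In any frame, let $k$ index an orthonormal eigenbasis of $W_\Gamma$, whose elements we call \emph{modes}, with eigenvalues $\mu_k$. While the support is $\Gamma$,
\[
\dot v_k=\mu_kv_k+g_k,\quad\text{where } g_k=\mu_k\xi_k+b_k-\dot\xi_k,\qquad\text{and}\qquad v_i=-\xi_i\ \ (i\notin\Gamma).
\]
The function $E=x^TWx+2(b-\dot\xi)^Tx$ is locally Lipschitz, also across switches. While the support is $\Gamma$,
\[
E=\sum_k(\mu_kv_k^2+2g_kv_k)+\sum_k\bigl(\mu_k\xi_k^2+2(b_k-\dot\xi_k)\xi_k\bigr).
\]
A \emph{level} is the last sum minus $\sum_{k\in J}g_k^2/\mu_k$, for some $\Gamma$ and some set $J$ of its modes with $\mu_k\ne0$. Levels are exponential polynomials.

In each frame, consider the functions
\begin{equation}
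|\xi_i|,\qquad \frac{|g_k|}{|\mu_k|+|\dot g_k/g_k|+1/t},\qquad \frac{|D|}{(|\dot D|+|D|/t)^{1/2}}, \label{eq:radii}
\end{equation}
where $D$ ranges over differences of levels, and zero functions are omitted. Convert them to the original frame by multiplying by $e^{\nu t}$. By \eqref{eq:mono}, each is then $\asymp Ct^\kappa e^{\nu't}$ with $\kappa\ge0$ and $\nu'\in\Sigma$. Call these finitely many monomials \emph{radii}.

We add one constant radius. The support of $\xi$ changes boundedly often, so for some fixed $B$, the function $v$ does not vanish identically on any interval spanning $B$ consecutive marks. The added radius is the least of the maxima of $|v|$ on these intervals.

For each radius in turn, if $|v|$ is $o(\cdot)$ of it on some smaller window, pass to that window. Let $r$ be the largest, up to constants, of the radii for which this is impossible. The added radius shows that $r$ exists. From now on we work in the frame of $r$, so that $r=Ct^\kappa$ and $0\in\Sigma$. We have:

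\emph{(R) On no window is $|v|=o(r)$, and every radius is either $O(r)$ or $\gg|v|+r$.}

Put $s=\dot v$ and $\rho=|v|+M_0r$, where $M_0$ is a large fixed constant.

\subsection{Energy Identities}

A mode with $g_k=O(r(|\mu_k|+1/t))$ is \emph{pinned} if $|\mu_k|t\to\infty$, and \emph{free} if $\mu_kt\to0$. Every other mode has $|g_k|\gg r(|\mu_k|+1/t)$ and is called \emph{driven}. For a driven mode, \eqref{eq:hopital} applied to $r/(tg_k)$ shows that its radius is $\gg r$. By (R),
\begin{equation}
\rho\,(|\mu_k|+|\dot g_k/g_k|+1/t)=o(|g_k|), \label{eq:driven}
\end{equation}
so $s_k\sim g_k$ while its support is occupied.

If $|\xi_i|\gg\rho$ for some $i\notin\Gamma$, then $\Gamma$ is never occupied and we ignore it. For every other $\Gamma$, define three objects. The vector $p$ has coordinates $-g_k/\mu_k$ on pinned modes, $-\xi_i$ outside $\Gamma$, and $0$ on other modes. The vector $q$ has coordinates $g_k$ on free and driven modes, and $0$ elsewhere. The level $c_\Gamma$ is the one for which $J$ is the set of pinned modes. Since $p=O(r)$, we may assume $|v-p|\le\rho$. Completing squares gives, while the support is $\Gamma$,
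\begin{equation}
E-c_\Gamma=s\cdot(v-p)+q\cdot v,\qquad \dot E-\dot c_\Gamma=2s\cdot(s-\dot p)+2\dot q\cdot v. \label{eq:id}
\end{equation}
By \eqref{eq:hopital}, $\dot p=O(r/t)$, and $\dot g_k=O(r/t^2)$ on free modes. With \eqref{eq:driven}, this gives
\begin{equation}
|E-c_\Gamma|\le3\rho|s|+O(\rho^2/t),\qquad \dot E-\dot c_\Gamma=(2+o(1))|s|^2+O(\rho|s|/t+\rho^2/t^2). \label{eq:crude}
\end{equation}
If $\Gamma$ has no driven mode, the factor $3$ can be replaced by $1$.

Two of the levels $c_\Gamma$ are \emph{close} if their difference $D$ is $O(r^2/t)$, in which case $\dot D=O(r^2/t^2)$. Otherwise they are \emph{far}. Applying \eqref{eq:hopital} to $r^2/(tD)$ and then using (R), we obtain for far pairs
\begin{equation}
\rho^2(|\dot D|+|D|/t)=o(D^2). \label{eq:far}
\end{equation}

\subsection{The Energy Stays Near One Level}

If there are no driven modes and no far pairs, let $c$ be any $c_\Gamma$ and go to the last paragraph of this subsection. Otherwise let $m=Ct^je^{\nu t}$ be asymptotic to the least of the functions $|g_k|$, over driven modes, and $(|\dot D|+|D|/t)^{1/2}$, over far pairs. By \eqref{eq:mono}, \eqref{eq:driven} and \eqref{eq:far},
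\begin{equation}
\rho\,(|\nu|+1/t)=o(m),\qquad \rho m=o(|D|)\ \text{ for far pairs}. \label{eq:m}
\end{equation}
Choose a representative of each class of close levels. We claim that, after shrinking, one representative $c$ satisfies
\begin{equation}
|E-c|\le\rho m/10. \label{eq:near}
\end{equation}

Consider a time and a representative $c$ for which $\Delta=E-c$ has absolute value at least $\rho m/20$, and at most twice the distance from $E$ to the nearest representative. Then $|E-c_\Gamma|\ge(\frac12-o(1))|\Delta|$. By \eqref{eq:crude}, $|s|\gg\rho/t$ and $c_\Gamma-c=O(\rho|s|)$. Whether this pair is close or far, $\dot c_\Gamma-\dot c=o(|s|^2)$. Therefore
\begin{equation}
\dot\Delta=(2+o(1))|s|^2,\qquad |s|\ge|\Delta|/(7\rho). \label{eq:up}
\end{equation}

This applies in particular if $0.09\le|\Delta|/(\rho m)\le0.11$, and in that case $|s|\ge0.08\,m$. Indeed, this follows from \eqref{eq:driven} if $\Gamma$ has a driven mode, from \eqref{eq:crude} and \eqref{eq:m} if $c_\Gamma$ is far from $c$, and from the sharper form of \eqref{eq:crude} otherwise. The derivative of $\rho m/10$ then has absolute value at most $(1.25+o(1))|s|^2$.

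It follows that the functions $E-c\pm\rho m/10$ are strictly increasing near their zeros. By \eqref{eq:up}, so is $E-(c+c')/2$ for consecutive representatives $c,c'$. Each of these functions has at most one zero, and we shrink so that none has a zero. Now the nearest representative $c$ is fixed, and \eqref{eq:near} holds everywhere or nowhere.

Suppose it holds nowhere. Consider the initial interval of length $h=1/(|\nu|+1/T_0)$. There $m\asymp m_0=m(T_0)$, and $\rho_0=\max\rho=o(m_0h)$. By \eqref{eq:up}, $\dot\Delta$ is at least a fixed positive multiple of $m_0^2+\Delta^2/\rho_0^2$. So $\arctan(\Delta/(m_0\rho_0))$ increases by at least a fixed multiple of $m_0h/\rho_0\to\infty$. This is impossible, and \eqref{eq:near} follows.

Fix $\Delta=E-c$. Call $\Gamma$ \emph{calm} if it has no driven mode and $c_\Gamma$ is close to $c$, and \emph{fast} otherwise. In a fast support, \eqref{eq:driven}--\eqref{eq:near} give $|s|\ge(1-o(1))m$, and
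\begin{equation}
|s|\gg\rho/t,\qquad |\Delta|\le\rho|s|/9,\qquad \dot\Delta=(2+o(1))|s|^2. \label{eq:fast}
\end{equation}

\subsection{The Rayleigh Quotient}

Let $R=\Delta/\rho^2$ and $\epsilon=r/\rho$. Writing $D=c_\Gamma-c$, put
\[
\theta=\kappa+\sum_{\Gamma\text{ calm}}\Bigl(\frac{t|\dot p|+t|q|+t^2|\dot q|}{r}+\frac{t|D|+t^2|\dot D|}{r^2}\Bigr)=O(1),\qquad \eta=\epsilon\theta+wt,
\]
where $w$ is the largest diameter of a cluster. Let $\sigma$ be the derivative of $|v|$. Define $\omega\ge0$ by $\rho^2\omega^2=|s|^2-\sigma^2+\epsilon|s|^2$ in calm supports, and by $\omega=|s|/\rho$ in fast ones. With $d=\dist(R,\Sigma)$, we claim that
\begin{gather}
\dot R\ge\omega^2-O(\eta/t^2),\qquad |\dot\rho/\rho-R|+|s-Rv|/\rho=O(\omega+\eta/t), \label{eq:ray}\\
d^2=O(\omega^2+\eta/t^2),\qquad d/t=o(\omega^2)+O(\eta/t^2). \label{eq:spec}
\end{gather}
In fast supports these follow from \eqref{eq:fast} and $d\le|R|$.

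In calm supports, \eqref{eq:id} gives
\begin{gather*}
\rho R=(1-M_0\epsilon)\sigma+O(\epsilon|s|)+O(\theta r/t),\qquad \dot\rho=\sigma+O(\theta r/t),\\
\rho^2\dot R=2(|s|^2-\sigma^2)+2M_0\epsilon\sigma^2+O(\epsilon|s|^2)+O(\theta r|s|/t+\theta r\rho/t^2).
\end{gather*}
The constants in $O(\epsilon|s|)$ and $O(\epsilon|s|^2)$ come from $|p|/r$ and do not depend on $M_0$. Since $M_0\epsilon\le1$, the first two terms of the last line sum to at least $|s|^2-\sigma^2+M_0\epsilon|s|^2$. The term $O(\theta r|s|/t)$ is at most $\epsilon|s|^2+O(\theta r\rho/t^2)$ in absolute value. For large $M_0$, these formulas give \eqref{eq:ray}.

For \eqref{eq:spec}, let $z=v-p\in\R^\Gamma$, so that $s=W_\Gamma z+O(\theta r/t)$. Consider the probability measure on $\Sigma$ with mass $z_k^2/\rho^2$ at $\mu_k$ and the remaining mass, which is $O(\epsilon)$, at $0$. By \eqref{eq:id}, its mean $\bar\mu$ is $R+O(\epsilon\theta/t)$. Its variance is at most
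\[
|(W_\Gamma-R)z|^2/\rho^2+O(\epsilon R^2)=O(\omega^2+\eta/t^2).
\]
The variance is also at least $(\bar\mu-\mu_-)(\mu_+-\bar\mu)$, where $\mu_\pm$ are the points of $\Sigma$ next to $\bar\mu$, because $(\mu-\mu_-)(\mu-\mu_+)\ge0$ on $\Sigma$ (Temple's inequality). Since $\mu_+-\mu_-$ is either at most $w$ or $\gg1/t$, we obtain \eqref{eq:spec}.

By \eqref{eq:ray}, $R-C/t$ is nondecreasing for a fixed $C$. After shrinking, its nearest point $\mu\in\Sigma$ is independent of $t$. Put $U=t(R-\mu)$. By \eqref{eq:ray} and \eqref{eq:spec}, $t\dot U\ge c_1U^2-O(1)$ for a fixed $c_1>0$. A large value of $|U|$ would cause blow-up, forward or backward, within a factor $2$ in time. Dropping the extreme marks therefore gives $U=O(1)$. Then $|U|\le td+wt$, so
\begin{equation}
t\dot U\ge\tfrac12t^2\omega^2+|U|-O(\eta). \label{eq:U}
\end{equation}
In particular, $\int_t^{2t}\omega=O(1)$. By \eqref{eq:ray}, $\log(\rho e^{-\mu t})$ varies by $O(1)$ on $[t,2t]$.

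\subsection{The Error $\eta$ Is Negligible}

The term $wt$ is negligible. If $\kappa=0$, then $\theta$ is bounded by a sum of bounded monomials $Ct^je^{\nu t}$ with $j\ge1$, by \eqref{eq:mono}, so it is negligible. If $|\mu|t\to\infty$, the bounded function $\epsilon$ is multiplied by $e^{-\mu(t'-t)+O(1)}$ between $t$ and $t'\in[t,2t]$, so it is negligible.

There remains the case $\kappa>0$ and $\mu t\to0$, in which $\Delta=O(\rho^2/t)$. Put
\[
y=v/r,\qquad Y=t\dot y,\qquad L=t\Delta/r^2-\kappa|y|^2,\qquad P=p/r,\qquad Q=tq/r .
\]
Let $\zeta$ be the sum, over calm supports, of $t|\dot P|$, $t|\dot Q|$, $t|\frac{d}{dt}(tD/r^2)|$, the numbers $t|\mu_k|$ for free modes, and $1/(t|\mu_k|)$ for pinned modes. By \eqref{eq:hopital}, $\zeta=o(1)$ and $\int\zeta\,dt/t=o(1)$.

In a calm support, write $Z=ts/r=Y+\kappa y$. Substituting \eqref{eq:id} gives
\[
t\dot L=2|Y|^2+\bigl(Z\cdot(y-P)-Q\cdot y\bigr)+O(\zeta)(1+|y|+|Z|).
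\]
The bracket equals $\sum_{\rm pinned}Z_k^2/(t\mu_k)+\sum_{\rm free}t\mu_ky_k^2$, which is $O(\zeta)(|y|^2+|Z|^2)$. Moreover, $y_k-P_k=Z_k/(t\mu_k)$ on pinned modes, $(\kappa-t\mu_k)y_k=Q_k-Y_k$ on free modes, and $y=P$ outside $\Gamma$. Let $y_\Gamma$ be the limit of the bounded vector $P+Q/\kappa$. We obtain
\begin{equation}
|y-y_\Gamma|=O(|Y|)+o(1),\qquad t\dot L\ge|Y|^2-O(\zeta). \label{eq:L}
\end{equation}
By \eqref{eq:fast}, this also holds in fast supports, with $y_\Gamma=0$. In either case $y_{\Gamma_0}=0$, since $p=q=0$ for $\Gamma_0$.

By \eqref{eq:L}, $L$ is within $o(1)$ of a monotone function, so we may assume that it has a limit. Suppose the limit is finite. Then $\int|Y|^2dt/t=o(1)$. On each interval $[t,2t]$, the vector $y$ varies by $o(1)$, and $Y=o(1)$ somewhere. Hence $y$ is everywhere within $o(1)$ of the finite set $\{y_\Gamma\}$, and by continuity within $o(1)$ of one of its points. The measure of the times in $\Gamma_0$ tends to infinity, so this point is $0$. That contradicts (R).

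Thus $|L|\to\infty$. Since $|L|=O(1+|y|^2)=O(1+|Y|^2)$, we have $t\dot L\ge c_2|L|$ for a fixed $c_2>0$. So $1/|L|$ is negligible, and so is $\epsilon=O(|L|^{-1/2})$.

\subsection{End of the Proof}

We now have $\eta=O(\chi)$. By \eqref{eq:U},
\[
\tfrac{d}{dt}(U/t)\ge-O(\chi/t^2),\qquad \tfrac{d}{dt}(tU)\ge-O(\chi).
\]
Integrating the first inequality over $[t,T_1]$ and the second over $[T_0,t]$ gives $U=O(\chi)$. Then \eqref{eq:U} and the Cauchy--Schwarz inequality give $\int_t^{2t}\omega=O(\chi(t)^{1/2})$. After dropping a growing number of marks at both ends, we conclude that
\[
\int\bigl(\omega+|R-\mu|+\eta/t\bigr)\,dt=o(1).
\]
By \eqref{eq:ray}, there are $\rho_*>0$ and $v_*$, independent of $t$, with $e^{-\mu t}\rho\sim\rho_*$ and $e^{-\mu t}v=v_*+o(\rho_*)$. By (R), $|v_*|\asymp\rho_*$.

At some time with support $\Gamma_0$, the last integrand is $o(1/t)$. There $s=W_{\Gamma_0}v$, so $|(W_{\Gamma_0}-\mu)v|=o(\rho/t)$, and hence $v=\Pi_\mu v+o(\rho)$. It follows that $|\Pi_\mu v_*|\asymp\rho_*$, and that $e^{-\mu t}|\Pi_\mu v|\sim|\Pi_\mu v_*|$ on the whole window. This contradicts (P) and proves the theorem. \hfill$\blacksquare$

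\section{Proof of Lemma~\ref{lem:sym}}
\label{app:sym}

Let $0<\epsilon<1$ be small, let $\gamma$ be large, and put $\gamma_r=\gamma^{g+1-r}$. Treat $a=(z,w)\in\R^{2g}$ as free variables, and $\ell,F$ as the affine expressions in \eqref{eq:circuit}. Define the quadratic function
\[
V(x,a)=-\sum_i\epsilon^ix_iF_i+\sum_r\gamma_r\bigl(\tfrac12(z_r-\ell_r)^2+\ell_rw_r+\tfrac12w_r^2\bigr).
\]
Let $H$ be its Hessian in $a$, and let $H_0$ be the diagonal of $H$. Consider
\begin{equation}
\dot x_i=-\epsilon^{-i}\partial_{x_i}V(x,[v]_+),\qquad \dot v=\kappa(\Psi(x,v)-v),\qquad v(0)=0, \label{eq:net}
\end{equation}
where $\Psi(x,v)=[v]_+-H_0^{-1}\nabla_aV(x,[v]_+)$, and $x(0)$ is the initial value of the ordered solution. This is a symmetric network with $D=\diag(\epsilon,\dots,\epsilon^n,H_0/\kappa)$ and $S=\kappa D-\nabla^2V$.

\emph{The limit $\kappa\to\infty$.} The diagonal entries of $H$ for gate $r$ are at least $\gamma_r$. No entry joins $z_r$ to $w_r$, and entries joining gates $r<s$ are $O(\gamma_s)$. Hence $\|I-H_0^{-1/2}HH_0^{-1/2}\|_2\le\frac12$ for large $\gamma$. So $\Psi(x,\cdot)$ is a $\frac12$-contraction in the norm $|H_0^{1/2}\cdot|$, and has a fixed point $v^*(x)$ that is Lipschitz in $x$. Let $\zeta$ be the distance from $v$ to $v^*(x)$ in this norm. Along \eqref{eq:net},
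\[
\dot\zeta\le-\kappa\zeta/2+L|\dot x|,\qquad |\dot x|\le L(1+|x|+\zeta),
\]
with $L$ independent of $\kappa$. Gronwall's inequality bounds $|x|+\zeta$ on $[0,T]$, and then gives $\zeta=O(e^{-\kappa t/2}+1/\kappa)$. Consequently, $x$ converges uniformly to the solution $\bar x$ of
\begin{equation}
\dot{\bar x}_i=-\epsilon^{-i}\partial_{x_i}V(\bar x,[v^*(\bar x)]_+), \label{eq:reduced}
\end{equation}
and $v(t)\to v^*(\bar x(t))$ for $t>0$.

\emph{The reduced system.} At $a=[v^*(x)]_+$, we have $a\ge0$, $\nabla_aV\ge0$ and $a\cdot\nabla_aV=0$. Thus $w_r=[-\ell_r]_+$, and the corresponding coordinate of $v^*$ is $-\ell_r$. Similarly,
\[
z_r=[\ell_r-d_r/\gamma_r]_+,\qquad d_r=-\sum_j\epsilon^jx_jC_{jr}+\sum_{s>r}A_{sr}\gamma_s([\ell_s]_+-z_s).
\]
It follows that $\gamma_r([\ell_r]_+-z_r)=\theta_rd_r$ with $\theta_r\in[0,1]$, where we can take $\theta_r=0$ if $\ell_r\le-|d_r|/\gamma_r$.

For bounded $x$, downward induction on $r$ bounds $d_r$ independently of $\epsilon$ and $\gamma$. Upward induction then shows that $z$ and $\ell$ are within $O(1/\gamma)$ of their values in the circuit. With $\Theta=\diag(\theta_r)$, solving the recursion for $d$ turns the right side of \eqref{eq:reduced} at $x$ into
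\[
F_i(x)+O(1/\gamma)+\sum_j\epsilon^{j-i}x_jJ_{ji},\qquad J=C_0+C(I-\Theta A)^{-1}\Theta B.
\]
The entry $J_{ji}$ is a sum over paths from $x_i$ to $F_j$. Each term contains the factor $\theta_r$ for every gate $r$ on its path.

By compactness, there are $\eta>0$ and a tube around the ordered solution in which every path with $i\ge j$ contains a gate with $\ell_r(x)\le-\eta$. For large $\gamma$, we thus have $J_{ji}=0$ for $i\ge j$ in this tube. There the reduced vector field is $F+O(\epsilon+1/\gamma)$. Since $F$ is Lipschitz, $\bar x$ stays within $O(\epsilon+1/\gamma)$ of the ordered solution on $[0,T]$. Choose $\epsilon$ and $\gamma$ first, and then $\kappa$. The node corresponding to $w_r$ changes sign $K$ times. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}

We work on a compact time interval that contains the $K+1$ sample times, which we may take positive.

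\emph{Removing the bias, leak and diagonal.} Replace $c$ by a new linear node with $v_0(0)=1$, $D_{00}=d$, $S_{00}=\kappa d$ and $S_{0i}=S_{i0}=c_i$. Then $\dot v_0=c^T\phi(v)/d$, so the sign changes persist for large $d$. The vector $w=e^{\kappa t}D^{1/2}v$ satisfies
\begin{equation}
\dot w=W\phi(w),\qquad W=D^{-1/2}SD^{-1/2}. \label{eq:hom}
\end{equation}
Next, replace each linear node $i$ in turn by two copies with state $w_i/\sqrt2$. Give them weight $W_{ij}/\sqrt2$ to every other node $j$, mutual weight $W_{ii}$, and no self-weight. We obtain a system of the form $\dot w=W\phi(w)$ with $2n+n'+2$ nodes, in which $W$ is symmetric and has zero diagonal.

\emph{Matching the initial state.} By a small perturbation, the linear coordinates of $w(0)$ are nonzero. By homogeneity and continuity, the sign changes persist if we multiply these coordinates by any sufficiently large number and set the rectified coordinates to $-\lambda\sqrt{f'(\lambda)}$.

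The continuous function $u\sqrt{f'(u)}$ is unbounded, since otherwise $f'$ would be integrable and $f$ bounded. We can therefore write
\[
w(0)=-Ju^*,\qquad J=\diag\bigl(\sqrt{f'(u_i^*)}\bigr),
\]
with $u_i^*=\lambda$ on rectified nodes and $|u_i^*|>\lambda$ on linear nodes.

\emph{The dictionary.} For small $\epsilon>0$, let $G=I-\epsilon J^{-1}WJ^{-1}$ and $\Phi=G^{1/2}$, and define $y$ by \eqref{eq:fixed}. The columns of $\Phi$ have unit norm, and $\|G-I\|_2<\delta$. Let $u$ be the trajectory from rest, and put $z(s)=e^tJ(u(t)-u^*)$ with $t=s/\epsilon$. Then $z(0)=w(0)$ and
\[
\frac{dz}{ds}=W\phi_{s/\epsilon}(z),\qquad \phi_t(z)=e^tJ^{-1}\bigl(T_\lambda(u^*+e^{-t}J^{-1}z)-T_\lambda(u^*)\bigr).
\]
The maps $\phi_t$ vanish at $0$, are uniformly Lipschitz, and converge pointwise to $\phi$ as $t\to\infty$. By Gronwall's inequality and dominated convergence, $z$ converges uniformly to the solution $w$ of \eqref{eq:hom} as $\epsilon\to0$. At the sample times, the distinguished node has $u_i\to\lambda$, and $u_i-\lambda$ has the sign of $z_i$. So $|u_i|-\lambda$ changes sign $K$ times for small $\epsilon$.

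Finally, add orthogonal columns with $u_i^*=0$ to reach $N$ nodes. Move $u^*$ slightly off the thresholds and redefine $y$ by \eqref{eq:fixed}. The sign changes persist. They, the margin and the bound on $\|G-I\|_2$ are all open conditions on $(\Phi,y)$. \hfill$\blacksquare$

\end{document}
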